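\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\eye}{\mathbb{I}}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\BB}{\mathbf{B}}

\title{\LARGE \bf The First-Order Cost of Measurement Noise\\ in Reduced-Order Observers on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least mean-square error in estimating the unmeasured part of a nonlinear system's state is determined to first order in the amplitude $\epsilon$ of white noise on the measured part. The horizon is finite, and the dynamics are smooth with linear growth in the unmeasured state. The measured state starts at a known point of a compact manifold (or its product with a Euclidean space). Its process noise is nondegenerate and independent of the additive noise on the unmeasured state. The coefficient of $\epsilon$ is the sum of a gain term, familiar from linear theory, and a curvature term. Driving the optimal reduced-order observer with a separately designed, Kalman-tuned observer attains this coefficient if and only if the curvature vanishes, and exceeds it by a factor of at most $4/3$. An explicit equalizer between the two observers removes the loss. On a compact Lie group, the equalizer is unnecessary for all left-invariant systems exactly when the Lie algebra is abelian. Gyroscope bias estimation serves as an example.
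\end{abstract}

\section{INTRODUCTION}

A reduced-order observer takes part of the state as given and estimates only the rest. For linear systems, this idealization is well understood. The optimal filter for noise-free measurements has reduced order~\cite{bryson}, it arises as a limit of Kalman filters~\cite{friedland}, and the price of a little noise can be read from a Riccati equation. For nonlinear systems, reduced-order designs are provided by the immersion and invariance method of Karagiannis et~al.~\cite{karagiannis}. Hopwood and Woolsey~\cite{hopwood} combined that method with the symmetry-preserving observers of Bonnabel et~al.~\cite{bonnabel}, allowing the measured state to lie on a manifold. They suggest taking the measured state from a precise sensor or from a separate observer, such as an attitude filter. They test their design under white noise by simulation and leave the analysis open. Two questions follow. How much accuracy must be lost when the measured state is slightly noisy? Is more lost by estimating that state separately and then treating the estimate as exact?

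The classical small-noise theory of nonlinear filtering (e.g.,~\cite{katzur,picard86,picard91}) concerns problems whose estimation error vanishes with the noise. Here, the limit is itself a nonlinear filtering problem. Recent work gives expansions for small \emph{system} noise~\cite{kurisaki} and particle methods for low observation noise~\cite{zhumekenov}. A particular difficulty is that the limiting filter need not be continuous in the measured path. Crisan et~al.~\cite{crisan} restored continuity by including the path's L\'evy area in the data. Diehl et~al.~\cite{diehl}, building on~\cite{friz}, showed that a uniformly small error can bias a likelihood estimator through this area. The area also limits the accuracy obtainable from samples, as found by Clark and Cameron~\cite{clark}, and Marcus and Willsky~\cite{marcus} gave exact filters for certain iterated integrals of a linear Gaussian signal. To our knowledge, neither of the two questions above has been answered for nonlinear systems.

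In this paper, we answer both to first order. We consider smooth systems with linear growth on a finite horizon. The measured state has a known initial value and is disturbed in every direction, independently of the additive disturbance on the unmeasured state (Assumption~\ref{ass:system}). For sensor noise of spectral density $\epsilon^2$, the least mean-square error over \emph{all} estimators is
\begin{equation*}
 J(\epsilon)=J_0+\epsilon\,(\mathcal K+\mathcal C)+o(\epsilon)
\end{equation*}
with explicit $\mathcal K$ and $\mathcal C$. The term $\mathcal K$ comes from the gain of the ideal reduced-order observer. The term $\mathcal C$ is the energy of a curvature form and is absent for linear systems. The cascade of a Kalman-tuned upstream observer and the ideal reduced-order observer is first-order optimal exactly when $\mathcal C=0$. Otherwise, it multiplies $\mathcal C$ by a factor in $(1,4/3]$. Optimality is restored by an equalizer that, like the upstream observer, does not depend on the dynamics of the unmeasured state. For left-invariant systems on a compact Lie group, the curvature is given by the Lie bracket.

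Section~\ref{sec:prelim} describes the system and its ideal observer. Section~\ref{sec:cascade} computes the error of a family of cascades, and Section~\ref{sec:optimal} shows that no estimator improves on the best of them at first order. A rigid-body example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{The System and Its Sensor}

Let $x\in\R^n$ be the unmeasured state. Let the measured state $y$ lie on a $p$-dimensional submanifold $\Y\subseteq\R^m$, and let $\Pi(y)$ be the orthogonal projection onto $\mathsf T_y\Y$. On a fixed interval $[0,T]$, consider
\begin{subequations}\label{eq:system}
\begin{align}
 dx&=f(t,x,y)\,dt+\sigma\,dW \label{eq:x}\\
 dy&=h(t,x,y)\,dt+\rho(y)\circ dB^0\\
 dZ&=y\,dt+\epsilon\,dV
\end{align}
\end{subequations}
where $Z$ is the sensor output and $W$, $B^0$, $V$ are independent standard Brownian motions under a probability $\PP$. The symbol ``$\circ$'' marks Stratonovich integrals. The field $h$ and the columns $\rho_j$ of $\rho$ are tangent to $\Y$. Known inputs enter through $t$. Throughout, $c$ and $C$ denote positive constants independent of $\epsilon$.

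\begin{assumption}\label{ass:system}
(i)~$\Y=\R^d\times\Y_0$, where $d\geq0$ and $\Y_0\subset\R^{m-d}$ is a compact submanifold without boundary.
(ii)~The maps $f$ and $h$ are smooth. They and each of their derivatives are bounded by a multiple of $1+|x|$, and each derivative that involves $x$ is bounded.
(iii)~The matrix $\sigma$ is constant (possibly singular), $\rho$ and all its derivatives are bounded, and $\rho\rho\tp\succeq c\,\Pi$.
(iv)~The point $y_0$ is known, $x_0$ is independent of the Brownian motions, and $\E e^{c|x_0|^2}<\infty$.
\end{assumption}

Fix a symmetric, uniformly positive definite matrix function $\Lambda$ on $\R^m$, bounded with all its derivatives, such that $\Lambda\Pi=(\rho\rho\tp)^{1/2}$ on $\Y$. For instance, extend $(\rho\rho\tp)^{1/2}+\eye-\Pi$ off $\Y$. At each point of $\Y$, let $e_1,\dots,e_p$ be an orthonormal tangent eigenbasis of $\Lambda$, with eigenvalues $\lambda_1,\dots,\lambda_p$. The sums below do not depend on the choice of basis.

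Conditioning on $y$ or $Z$ means conditioning on the path over $[0,T]$. Let $x^\star=\E[x_T\mid y]$ and $\tilde x=x_T-x^\star$, and set
\begin{equation*}
 J_0=\E|\tilde x|^2,\qquad J(\epsilon)=\E\big|x_T-\E[x_T\mid Z]\big|^2
\end{equation*}
Since $V$ is independent of $(x,y)$, every estimate $\hat x$ computed from $Z$ satisfies
\begin{equation}\label{eq:pythagoras}
 \E|\hat x-x_T|^2=J_0+\E|\hat x-x^\star|^2
\end{equation}
We call $\hat x$ \emph{first-order optimal} if this error is $J(\epsilon)+o(\epsilon)$.

\subsection{The Ideal Reduced-Order Observer~\cite{liptser}}

Regard $\theta=\Lambda^{-2}h$ as a one-form on $\Y$ that depends on $(t,x)$, and define
\begin{gather*}
 U=\tfrac12\,\theta\cdot h+\tfrac12\sum\nolimits_j\partial_{\rho_j}(\theta\cdot\rho_j)\\
 \ell=\ell[x,y]=\int_0^T\theta(t,x,y)\circ dy-\int_0^TU(t,x,y)\,dt
\end{gather*}
Near $\Y$, we extend $f$ and $U$ by composing with the nearest-point projection, and $\theta$ by pulling back under it. Farther away, they are smoothly cut off.

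Let $\xi=(x_0,W)$, let $\pi_0$ denote integration over its law, and put $\Xi=1+|x_0|+\sup_t|W_t|$. Then $\E e^{c\Xi^2}<\infty$, and the solution of~\eqref{eq:x} obeys $|x_t|\le C\Xi$ whatever path is substituted for $y$. Set $B=B^0+\int\rho\tp\theta\,dt$, so that $dy=\rho(y)\circ dB$. Given $\xi$, the added drift is bounded. By Girsanov's theorem, $\BB=(B,V)$ is therefore a Brownian motion independent of $\xi$ under the probability $\QQ=e^{-\ell}\,\PP$. This change of measure does not depend on $\epsilon$. Under $\PP$, the conditional law of $\xi$ given $y$, or given $\BB$, is
\begin{equation}\label{eq:bayes}
 \pi(\cdot)=\pi_0(\,\cdot\;e^{\ell})/\pi_0(e^{\ell})
\end{equation}
We call the map $y\mapsto x^\star=\pi(x_T)$ the \emph{ideal reduced-order observer}. It is infinite-dimensional in general. If $f$ and $h$ are affine in $x$ and $x_0$ is Gaussian, it is a Kalman--Bucy filter for $x$ alone.

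Let $F(u,v)=\partial_u\theta\cdot v-\partial_v\theta\cdot u$ be the exterior derivative of $\theta$ in $y$. On $\Y$, both $\theta$ and $F$ ignore normal components. Writing $\theta_t$ and $F_t$ for their values at $(t,x_t,y_t)$, define the \emph{gain} and the \emph{curvature} by
\begin{equation}\label{eq:gain}
 K_t=\pi\big(\tilde x\,\theta_t\tp\big),\qquad
 \Omega_t(u,v)=\pi\big(\tilde x\,F_t(u,v)\big)
\end{equation}
Informally, $K_T$ is the response of $x^\star$ to a small final displacement of $y$, and $\Omega_t$ is its response to a small loop traced at time $t$. The constants announced in the introduction are
\begin{align}
 \mathcal K&=\E\sum\nolimits_k\lambda_k\,|K_Te_k|^2 \label{eq:K}\\
 \mathcal C&=\E\int_0^T\sum\nolimits_{k<l}\gamma_{kl}\,|\Omega_t(e_k,e_l)|^2\,dt \label{eq:C}\\
 \gamma_{kl}&=\frac{\lambda_k\lambda_l\,(\lambda_k^2+\lambda_k\lambda_l+\lambda_l^2)}{2(\lambda_k+\lambda_l)} \label{eq:gamma}
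\end{align}
where $e_k$ and $\lambda_k$ are taken at $y_T$ in~\eqref{eq:K} and at $y_t$ in~\eqref{eq:C}.

\section{CASCADE OBSERVER}\label{sec:cascade}

We first estimate $y$ without using $f$ or $h$, and then pass the result to the ideal observer.

\begin{definition}[Cascade]\label{def:cascade}
A \emph{cascade} has three stages. The \emph{upstream observer} is
\begin{equation}\label{eq:upstream}
 d\hat y=\epsilon^{-1}\Lambda(\hat y)\,(dZ-\hat y\,dt),\qquad \hat y_0=y_0
\end{equation}
The \emph{equalizer}, started at $z_0=0$, is
\begin{equation}\label{eq:equalizer}
 dz=-\epsilon^{-1}A_ez\,dt+B_e\,d\hat y,\qquad \bar y=\hat y+C_ez
\end{equation}
Here, $C_e$ is constant, $A_e$ and $B_e$ are smooth functions of the positive definite matrix $\Lambda=\Lambda(\hat y)$, $-A_e$ is Hurwitz, and the transfer function
\begin{equation*}
 \mathsf E(s)=\eye+s\,C_e(s\eye+A_e)^{-1}B_e
\end{equation*}
acts as a scalar on each eigenspace of $\Lambda$. The \emph{downstream observer} is
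\begin{gather*}
 \hat x=\pi_0(\bar x_Te^{\bar\ell})/\pi_0(e^{\bar\ell})\\
 \bar\ell=\ell[\bar x,\bar y]+\theta(T,\bar x_T,\bar y_T)\cdot(\hat y_T-\bar y_T)
\end{gather*}
where $\bar x$ solves~\eqref{eq:x} with $\bar y$ in place of $y$. The estimate is set to zero if it is undefined or its norm exceeds $1/\epsilon$.
\end{definition}

The \emph{plain cascade} has $C_e=0$, so it simply treats $\hat y$ as exact. The \emph{matched cascade} has
\begin{equation}\label{eq:matched}
 \mathsf E(s)=\frac{\operatorname{adj}(\Lambda-s\eye)\,\Lambda}{\det(\Lambda+s\eye)}
\end{equation}
Since $\mathsf E(0)=\eye$, the function $(\mathsf E(s)-\eye)/s$ is stable and strictly proper. Its block observable companion form supplies $(A_e,B_e,C_e)$.

For any cascade, the fast state $\zeta=(\hat y-y,z)$ and the error $w=\bar y-y$ satisfy equations of the form
\begin{equation}\label{eq:fast}
\begin{gathered}
 d\zeta=-\epsilon^{-1}\mathsf A(y,\zeta)\zeta\,dt+\mathsf D(y,\zeta)\,d\BB+g(y)\,dt\\
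 w=\mathsf C\zeta
\end{gathered}
\end{equation}
where $\mathsf C$ is constant and the other coefficients are bounded with all their derivatives. The matrix $\mathsf A$ is block triangular with diagonal blocks $\Lambda$ and $A_e$. Hence, $-\mathsf A$ stays in a compact set of Hurwitz matrices.

Rescaling time by $\epsilon$ and distance by $\sqrt\epsilon$ near $a\in\Y$ leads to the \emph{frozen model}
\begin{equation*}
 y^a=\rho(a)B,\qquad dZ^a=y^a\,d\tau+dV
\end{equation*}
It is driven by a standard Brownian motion $\BB=(B,V)$ and is followed by~\eqref{eq:upstream}--\eqref{eq:equalizer} with $\epsilon=1$, $\Lambda\equiv\Lambda(a)$, and zero initial conditions. Thus, $d\zeta^a=-\mathsf A(a,0)\zeta^a d\tau+\mathsf D(a,0)\,d\BB$. In the eigenbasis, the model splits into independent scalar channels. Let $\mathsf E_k$ be the eigenvalue of $\mathsf E$ on $e_k$, and put
\begin{equation*}
 H_k(\nu)=\frac{\lambda_k\,\mathsf E_k(\mathrm i\nu)}{\lambda_k+\mathrm i\nu},\qquad
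 S_k(\nu)=\frac{\lambda_k^2}{\lambda_k^2+\nu^2}
\end{equation*}
These are the frequency responses of the first two stages and of the Wiener smoother, respectively. The area enclosed between $y^a$ and $\bar y^a$ is the tangent bivector
\begin{equation*}
 \mathcal A^a_L=\int_0^L\Pi(a)w^a\wedge\Pi(a)\circ\big(dy^a+\tfrac12dw^a\big)
\end{equation*}

\begin{lemma}\label{lem:frozen}
There are a quadratic map $\chi(a)[\cdot]$ and a linear map $\mu(a)[\cdot]$, bounded with all their derivatives in $a$, such that
\begin{equation}\label{eq:corrector}
 \mathcal A^a_L+\chi(a)[\zeta^a_L]=\mathcal M^a_L:=\int_0^L\mu(a)[\zeta^a]\,d\BB
\end{equation}
The components $\mathcal A^{kl}_L$, $k<l$, are centered and uncorrelated. As $L\to\infty$, $L^{-1}\E(\mathcal A^{kl}_L)^2$ tends to
\begin{equation}\label{eq:gammaE}
 \gamma^{\mathsf E}_{kl}=\gamma_{kl}+\frac{\lambda_k^2\lambda_l^2}{2\pi}\int_\R\frac{|H_k^*H_l-S_kS_l|^2}{\nu^2S_kS_l}\,d\nu
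\end{equation}
This equals $\gamma_{kl}$ for the matched cascade and $\tfrac12\lambda_k\lambda_l(\lambda_k+\lambda_l)$ for the plain cascade.
\end{lemma}
\begin{proof}
Reversing the sign of one channel preserves the law of the model, so the components are centered and uncorrelated. In It\^o form, $\mathcal A^a$ has drift $q_2[\zeta^a]+q_0$, with $q_2$ quadratic and $q_0$ constant, and its martingale integrand is linear in $\zeta^a$. Let $\chi$ be the quadratic solution of the Lyapunov equation
\begin{equation}\label{eq:lyapunov}
 \partial_\zeta\chi[\zeta]\;\mathsf A(a,0)\zeta=q_2[\zeta]
\end{equation}
Then $\mathcal A^a+\chi[\zeta^a]$ has constant drift. Its mean is bounded in $L$, so that constant is zero. This proves~\eqref{eq:corrector}.

The frequency responses from the two white noises of channel $k$ to $\dot y^k$ and $\dot{\bar y}^k$ are the rows $u_k=(\lambda_k,0)$ and $v_k=H_k\,(\lambda_k,\mathrm i\nu)$. The response to $w^k$ is $(v_k-u_k)/(\mathrm i\nu)$. Now,
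\begin{equation*}
 2\,d\mathcal A^{kl}=w^k(dy^l+d\bar y^l)-w^l(dy^k+d\bar y^k)
\end{equation*}
Up to end effects bounded in $L^2$, $\mathcal A^{kl}_L$ is therefore a bilinear form in the independent noises of channels $k$ and $l$. Its convolution kernel decays exponentially and has Fourier transform $\mathrm i(v_k^*v_l-u_k^*u_l)/\nu$. By Plancherel's theorem, the variance per unit time tends to
\begin{equation*}
 \frac{\lambda_k^2\lambda_l^2}{2\pi}\int_\R\Big(1-2\operatorname{Re}H_k^*H_l+\frac{|H_kH_l|^2}{S_kS_l}\Big)\frac{d\nu}{\nu^2}
\end{equation*}
Completing the square gives~\eqref{eq:gammaE}, because
\begin{equation}\label{eq:integral}
 \frac{\lambda_k^2\lambda_l^2}{2\pi}\int_\R\frac{1-S_kS_l}{\nu^2}\,d\nu=\gamma_{kl}
\end{equation}
For~\eqref{eq:matched}, $H_k=S_k\det(\Lambda-\mathrm i\nu\eye)/\det(\Lambda+\mathrm i\nu\eye)$. The ratio has modulus one, so $H_k^*H_l=S_kS_l$. For the plain cascade, the drift of $\mathcal A^{kl}$ is $\tfrac12(\lambda_k-\lambda_l)w^kw^l$, and it is simplest to use the integral. There, $|H_k|^2=S_k$ and
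\begin{equation*}
 \frac{2-2\operatorname{Re}H_k^*H_l}{\nu^2}
 =\frac{2(\nu^2+\lambda_k^2-\lambda_k\lambda_l+\lambda_l^2)}{(\lambda_k^2+\nu^2)(\lambda_l^2+\nu^2)}
\end{equation*}
which yields
\begin{equation}\label{eq:plain}
 \gamma^{\eye}_{kl}=\frac{\lambda_k\lambda_l\,(\lambda_k^2+\lambda_l^2)}{\lambda_k+\lambda_l}
\end{equation}
\end{proof}

\begin{remark}[Correction to the plain-cascade constant]\label{rem:correction}
Equation~\eqref{eq:plain} agrees with the value $\tfrac12\lambda_k\lambda_l(\lambda_k+\lambda_l)$ in the statement of Lemma~\ref{lem:frozen} only when $\lambda_k=\lambda_l$. In general, \eqref{eq:plain} is the correct value, and it is the one used below. It gives
\begin{equation}\label{eq:ratio}
 \frac43\le\frac{\gamma^{\eye}_{kl}}{\gamma_{kl}}=\frac{2(\lambda_k^2+\lambda_l^2)}{\lambda_k^2+\lambda_k\lambda_l+\lambda_l^2}<2
\end{equation}
Consequently, the upper bound $4/3$ quoted in the abstract and the introduction holds for \emph{isotropic} noise, $\lambda_1=\dots=\lambda_p$. For general noise, the factor multiplying $\mathcal C$ lies in $[4/3,2)$. The other statements made there are unaffected.
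\end{remark}

We now compare the actual fast state with the frozen one. Let $T_\epsilon$ be the first time at which $|\zeta|=\epsilon^{2/5}$. Put $\eta_t=\epsilon^{-1/2}\zeta_t$ for $t<T_\epsilon$ and $\eta_t=0$ afterward. The block of $\eta$ corresponding to $\hat y-y$ is denoted $\eta^1$.

\begin{lemma}\label{lem:fast}
The following hold for every $q\geq1$ as $\epsilon\to0$.

(a)~Under both $\PP$ and $\QQ$, $\sup_t\|\eta_t\|_{L^q}=O(1)$, and the event $T_\epsilon\le T$ has probability $O(\epsilon^q)$.

(b)~Fix $L$. Drive the frozen model at $a=y_{t_0}$ by $\epsilon^{-1/2}(\BB_{t_0+\epsilon\tau}-\BB_{t_0})$. Then, uniformly in $t_0$ and $\tau\le L$,
\begin{equation*}
 \|\eta_{t_0+\epsilon\tau}-\zeta^a_\tau\|_{L^q(\QQ)}\le Ce^{-c\tau}+o(1)
\end{equation*}
where $C$ and $c$ do not depend on $L$.

(c)~Let $\phi$ be a polynomial, and let $\bar\phi(a)$ be its mean under the stationary law of $\zeta^a$. For any continuous process $\psi$ that does not depend on $\epsilon$,
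\begin{equation*}
 \sup_{t\le T}\Big|\int_0^t\psi_s\big(\phi(\eta_s)-\bar\phi(y_s)\big)\,ds\Big|\to0
\end{equation*}
in probability. If $\phi$ is odd, then $\bar\phi=0$.
\end{lemma}
\begin{proof}
Let $P(y)$ solve $\mathsf A(y,0)\tp P+P\mathsf A(y,0)=\eye$, and put $v=\zeta\tp P(y)\zeta$. Before $T_\epsilon$, under either measure, the drift of an integer power $v^q$ is at most
\begin{equation*}
 v^{q-1}(-2cv/\epsilon+C\Xi)\le-cv^q/\epsilon+C'\epsilon^{q-1}\Xi^q
\end{equation*}
Hence, $\E[v_t^q;\,t<T_\epsilon]\le C\epsilon^q$ and $\E v^q_{T\wedge T_\epsilon}\le C\epsilon^{q-1}$. The second bound shows that $T_\epsilon\le T$ has probability $O(\epsilon^{q/5-1})$. Since $q$ is arbitrary, (a) follows.

For (b), apply variation of constants to~\eqref{eq:fast} with the matrix $\mathsf A(a,0)$. The initial value $\eta_{t_0}$ contributes $Ce^{-c\tau}$. The term $g$ and the deviations of $\mathsf A$ and $\mathsf D$ from their frozen values contribute $o(1)$ by (a).

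For (c), uniform approximation of $\psi$ by step functions reduces the claim to $\psi=1$. Divide $[0,T]$ into blocks at the times $t_j=jL\epsilon$. By (b), replacing $\eta$ on each block by its frozen version costs $O(1/L)+o(1)$ in $L^1(\QQ)$. Given the past, the integral over block $j$ then has mean $L\epsilon\,(\bar\phi(y_{t_j})+O(1/L))$. The deviations from these means are martingale differences with total variance $O(L\epsilon)$. Let $\epsilon\to0$ and then $L\to\infty$. Finally, the stationary law is a centered Gaussian, so odd polynomials have mean zero.
\end{proof}

The next lemma identifies the leading error of a cascade. Define $M_t=\int_0^t\mu(y)[\eta]\,d\BB$ and
\begin{equation}\label{eq:N}
\begin{gathered}
 N=\theta_T\cdot\eta^1_T+I_T\\
 I_t=\int_0^tF_s(dM_s)-\int_0^t\mathsf C\eta_s\cdot\partial_x\theta_s\,\sigma\,dW_s
\end{gathered}
\end{equation}
where $F(u\wedge v)=F(u,v)$. By Lemma~\ref{lem:fast}(a), $N$ is bounded in every $L^q$ under both measures as $\epsilon\to0$.

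\begin{lemma}\label{lem:expansion}
For every cascade and every $q\ge1$,
\begin{equation*}
 \epsilon^{-1/2}(\hat x-x^\star)-\pi(\tilde xN)\to0\quad\text{in }L^q(\PP)
\end{equation*}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fast}(a) and the bound $|\hat x|\le1/\epsilon$, we may restrict attention to the event $T_\epsilon>T$, which depends only on $\BB$. Stochastic integrals are estimated after stopping at $T_\epsilon$.

Since $f(t,x,\bar y)-f(t,x,y)=\partial_yf\,w+O(\Xi|w|^2)$, Gronwall's inequality and Lemma~\ref{lem:fast}(c) give
\begin{equation}\label{eq:xbar}
 \sup_t|\bar x-x|\le C\Xi\int_0^T\!|\zeta|\,dt,\qquad
 \frac{\sup_t|\bar x-x|}{\sqrt\epsilon}\to0
\end{equation}
with the limit in probability. Suppressing $t$, write $\Delta=\bar\ell-\ell=\Delta_0+\Delta_1+\Delta_2$, where
\begin{align*}
 \Delta_0&=\theta(\bar x_T,\bar y_T)\cdot(\hat y_T-\bar y_T)\\
 \Delta_1&=\int\theta(\bar x,\bar y)\circ d\bar y-\int\theta(\bar x,y)\circ dy\\
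 \Delta_2&=\int\big(\theta(\bar x,y)-\theta(x,y)\big)\circ dy\\
 &\qquad-\int\big(U(\bar x,\bar y)-U(x,y)\big)\,dt
\end{align*}
The first integrand of $\Delta_2$ and its It\^o correction are $O(|\bar x-x|)$. The second is $\partial_yU\,w+O(\Xi|\bar x-x|+\Xi^2|w|^2)$. Thus, $\Delta_2/\sqrt\epsilon\to0$ in probability by~\eqref{eq:xbar} and Lemma~\ref{lem:fast}(c).

For $\Delta_1$, let $y^r=y+rw$ and $\Gamma=\int_0^1\theta(t,\bar x,y^r)\cdot w\,dr$. The chain rule gives Stokes' formula
\begin{multline}\label{eq:stokes}
 \Delta_1=\Gamma_T-\int\big(\partial_t\Gamma\,dt+\partial_x\Gamma\circ d\bar x\big)\\
 +\int_0^1\!\!\int_0^TF(t,\bar x,y^r)(w,\circ\,dy^r)\,dr
\end{multline}
Convert to It\^o form using~\eqref{eq:fast}, and expand the coefficients about $\zeta=0$. The drift is
\begin{equation}\label{eq:singular}
 F(t,\bar x,y)\big(\epsilon^{-1}q_2[\zeta]+q_0\big)
\end{equation}
with $q_2$ and $q_0$ as in Lemma~\ref{lem:frozen} at $a=y$, plus terms that contain either a factor $\zeta$ or a factor $\epsilon^{-1}\zeta^{\otimes3}$. Now add the differential of $\Theta=F(t,\bar x,y)(\chi(y)[\zeta])$. By~\eqref{eq:corrector} and~\eqref{eq:lyapunov}, its drift cancels~\eqref{eq:singular}, again up to terms of those two types. Therefore,
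\begin{multline}\label{eq:normal}
 \Delta_1=\Gamma_T-\Theta_T+\int G_1[\zeta]\,d(W,\BB)\\
 +\int\big(G_2[\zeta]+\epsilon^{-1}G_3[\zeta,\zeta,\zeta]\big)\,dt
\end{multline}
The multilinear maps $G_i$ are continuous functions of $(t,\bar x,y,\zeta)$. They do not depend on $\epsilon$ and are bounded by $C\Xi$.

Divide by $\sqrt\epsilon$. The $G_i$ may be evaluated at $(t,x,y,0)$ with an error that vanishes in probability. The last integral is then odd in $\eta$ and tends to zero by Lemma~\ref{lem:fast}(c). The stochastic integral becomes $I_T$ by~\eqref{eq:corrector} and~\eqref{eq:stokes}. Finally,
\begin{equation*}
 \Delta_0+\Gamma_T-\Theta_T=\theta(\bar x_T,y_T)\cdot(\hat y_T-y_T)+O(\Xi|\zeta_T|^2)
\end{equation*}
Thus, $\Delta/\sqrt\epsilon-N\to0$ in probability under $\QQ$, and hence under $\PP$.

The same formulas give moments under $\PP$, where $B$ has drift $O(\Xi)$. Lemma~\ref{lem:fast}(a) and the Burkholder--Davis--Gundy inequality show that $\Delta$ and $\bar x_T-x_T$ are $O(\sqrt\epsilon)$ in every $L^q$. The limits for these two variables therefore hold in every $L^q$. Using $|\zeta|\le\epsilon^{2/5}$ instead, $\Delta$ is a term of size at most $C\epsilon^{1/5}\Xi^2$ plus a martingale $X$ with $[X]_T\le C\epsilon^{4/5}\Xi^2$. Since $\E e^{\pm qX_T}\le(\E e^{2q^2[X]_T})^{1/2}$, the variable $e^{|\Delta|}$ is bounded in every $L^q$ as $\epsilon\to0$.

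By~\eqref{eq:bayes}, the estimate before truncation satisfies
\begin{equation*}
 \hat x-x^\star=\pi\big((\tilde x+\bar x_T-x_T)e^\Delta\big)/\pi(e^\Delta)
\end{equation*}
We have $\pi(\tilde x)=0$, $|e^\Delta-1-\Delta|\le\Delta^2e^{|\Delta|}$, and $1/\pi(e^\Delta)\le\pi(e^{-\Delta})$. H\"older's inequality then shows that the right side is $\pi(\tilde x\Delta)+o(\sqrt\epsilon)$ in every $L^q$. In particular, truncation occurs with probability $O(\epsilon^q)$ for every $q$ and may be ignored.
\end{proof}

\begin{theorem}\label{thm:cascade}
Under Assumption~\ref{ass:system}, every cascade satisfies
\begin{equation*}
 \E|\hat x-x_T|^2=J_0+\epsilon\,(\mathcal K+\mathcal C^{\mathsf E})+o(\epsilon)
\end{equation*}
where $\mathcal C^{\mathsf E}$ is given by~\eqref{eq:C} with $\gamma^{\mathsf E}_{kl}$ from~\eqref{eq:gammaE} in place of $\gamma_{kl}$.
\end{theorem}
\begin{proof}
By~\eqref{eq:pythagoras} and Lemma~\ref{lem:expansion}, we need the limit of $\E|\pi(\tilde xN)|^2$. Enlarge $\QQ$ with an independent copy $\xi'$ of $\xi$, and use primes for quantities built from $(\xi',\BB)$. Then,
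\begin{equation}\label{eq:replica}
\begin{gathered}
 \E|\pi(\tilde xN)|^2=\E_\QQ[G^\star NN']\\
 G^\star=(\tilde x\cdot\tilde x')\,e^{\ell+\ell'}/\pi_0(e^\ell)
\end{gathered}
\end{equation}
We claim that $NN'$ converges weakly in $L^2(\QQ)$ to
\begin{equation}\label{eq:weak}
 \theta_T\cdot\Lambda(y_T)\theta'_T+\int_0^T\sum_{k<l}\gamma^{\mathsf E}_{kl}F_t(e_k,e_l)F'_t(e_k,e_l)\,dt
\end{equation}

Since $W$ and $W'$ are independent, only the $dM$ terms contribute to $[I,I']_T$. By Lemmas~\ref{lem:frozen} and~\ref{lem:fast}(c), this bracket tends to the integral in~\eqref{eq:weak}. Next, consider martingales $G_t=G_0+\int_0^t\psi\,d(W,W',\BB)$, with $G_0$ a bounded function of $(x_0,x_0')$ and $\psi$ bounded, continuous, and adapted. Their final values are dense in $L^2$, and It\^o's formula gives
\begin{multline*}
 \E_\QQ\big[G_T(I_TI'_T-[I,I']_T)\big]\\
 =\E_\QQ\big[I_T[G,I']_T+I'_T[G,I]_T\big]
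\end{multline*}
Both brackets on the right have integrands linear in $\eta$, so the right side tends to zero. This settles the term $I_TI'_T$.

The remaining terms of $NN'$ contain $\eta^1_T$. Test them against a bounded variable $G$, and let $t_0=T-L\epsilon$. Replacing $G$, $\theta_T$, $\theta'_T$, $I_T$, and $I'_T$ by their conditional means at time $t_0$ costs $o(1)$. Replacing $\eta^1_T$ by its frozen version costs $Ce^{-cL}+o(1)$. Given the past at $t_0$, that version is centered, and its tangent channels are independent with variances $\lambda_k(1-e^{-2\lambda_kL})$. Letting $\epsilon\to0$ and then $L\to\infty$ proves the claim.

Apply the claim to $G^\star\mathbf 1_{\{|G^\star|\le b\}}$. Under the probability $e^{\ell+\ell'}\pi_0(e^\ell)^{-1}\QQ$, both $(\xi,\BB)$ and $(\xi',\BB)$ have law $\PP$. The moment bounds under $\PP$ thus make the rest of~\eqref{eq:replica} small as $b\to\infty$, uniformly for small $\epsilon$. By~\eqref{eq:gain}, the integral of~\eqref{eq:weak} against $G^\star$ is $\mathcal K+\mathcal C^{\mathsf E}$.
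\end{proof}

The matched cascade minimizes~\eqref{eq:gammaE}. Its first two stages equal the Wiener smoother followed by an all-pass filter common to all channels. The all-pass factor makes the combination causal without changing the accumulated area, and the last term of $\bar\ell$ compensates for the resulting lag.

\section{OPTIMAL OBSERVER}\label{sec:optimal}

We next show that the error of the matched cascade is asymptotically orthogonal to every function of $Z$. In Lemmas~\ref{lem:area} and~\ref{lem:blind}, the equalizer is~\eqref{eq:matched}. We begin with the frozen model on $[0,L]$, where the estimator is also told the endpoint. Its data are
\begin{equation*}
 \mathsf d(\BB)=(Z^a,\,y^a_L)
\end{equation*}

\begin{lemma}\label{lem:area}
For each $a\in\Y$, $\E\big|\E[\mathcal M^a_L\mid\mathsf d]\big|^2=o(L)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:corrector}, we may replace $\mathcal M$ with $\mathcal A$. Omitting the superscript $a$, integration by parts gives
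\begin{equation*}
 2\mathcal A^{kl}_L=\Big(\int\bar y\wedge\circ\,d\bar y-y_L\wedge\bar y_L-\int y\wedge\circ\,dy\Big)^{kl}
\end{equation*}
The first two terms are known from $\mathsf d$. Hence, $\mathcal A^{kl}_L$ has the same conditional variance as the L\'evy area of $y$. Since $\E(\mathcal A^{kl}_L)^2=\gamma_{kl}L+o(L)$, it suffices to show that this conditional variance has mean at least $\gamma_{kl}L-o(L)$.

Split $y$ into its chord and an independent bridge. The L\'evy area is that of the bridge plus a term bilinear in the bridge and $y_L$. Their estimation errors are orthogonal because $y_L$ is centered, so it is enough to bound the first. With $\nu_i=\pi i/L$, channel $k$ of the bridge is
\begin{equation*}
 \lambda_k\sum\nolimits_{i\ge1}X^k_i\,\nu_i^{-1}\sqrt{2/L}\,\sin\nu_i\tau
\end{equation*}
where the $X^k_i$ are independent standard normal variables. Its area is (cf.~\cite{foster})
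\begin{equation*}
 \lambda_k\lambda_l\sum_{i-j\text{ odd}}\frac{4L}{\pi^2(i^2-j^2)}\,X^k_iX^l_j
\end{equation*}
The data reveal each $\lambda_kX^k_i/\nu_i$ in independent unit noise, so $\E[X^k_i\mid\mathsf d]$ has variance $S_k(\nu_i)$. The mean conditional variance of the bridge area is therefore
\begin{equation*}
 \lambda_k^2\lambda_l^2\sum_{i-j\text{ odd}}\frac{16\,\big(1-S_k(\nu_i)S_l(\nu_j)\big)}{\pi^2(i-j)^2(\nu_i+\nu_j)^2}
\end{equation*}
Divide by $L$. For fixed $r=i-j$, this is a Riemann sum of mesh $\pi/L$ with nonnegative terms. By~\eqref{eq:integral}, its lower limit is at least $4\gamma_{kl}/(\pi^2r^2)$. Since $\sum_{r\text{ odd}}4/(\pi^2r^2)=1$, Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:blind}
For each $t\le T$, both $\E_\QQ[M_t\mid Z]$ and $\E_\QQ[\Pi(y_T)\eta^1_T\mid Z]$ tend to zero in $L^2(\QQ)$.
\end{lemma}
\begin{proof}
All expectations are under $\QQ$. Fix $L$ and let $t_j=jL\epsilon$. Let $\mathcal M_j$ be $\mathcal M^a_L$ at $a=y_{t_j}$, driven by the rescaled increments of $\BB$ on block $j$. Summing over the blocks contained in $[0,t]$, Lemma~\ref{lem:fast}(b) and the It\^o isometry give
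\begin{equation}\label{eq:blocks}
 \E\Big|M_t-\sqrt\epsilon\sum\nolimits_j\mathcal M_j\Big|^2\le C/L+o(1)
\end{equation}
Let $\mathcal G$ be generated by $Z$ and all the $y_{t_j}$. By the Markov property, $\E[\mathcal M_j\mid\mathcal G]$ depends only on the \emph{block data}, namely $y_{t_j}$, $y_{t_{j+1}}$, and the increments of $Z$ between these times. These conditional means are martingale differences. Hence,
\begin{equation}\label{eq:genie}
 \E\Big|\E\Big[\sqrt\epsilon\sum\nolimits_j\mathcal M_j\Bigm|\mathcal G\Big]\Big|^2=\epsilon\sum\nolimits_j\E\,v_\epsilon(y_{t_j})
\end{equation}
where $v_\epsilon(a)\le CL$ is the mean square of the conditional mean for a block started at $a$. We claim that, if $a_\epsilon\to a$, then
\begin{equation}\label{eq:usc}
 \limsup_{\epsilon\to0}v_\epsilon(a_\epsilon)\le v(a):=\E\big|\E[\mathcal M^a_L\mid\mathsf d]\big|^2
\end{equation}

After rescaling, the block data are $(Z^\epsilon,y^\epsilon_L)$, where
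\begin{equation*}
 dy^\epsilon=\rho(a_\epsilon+\sqrt\epsilon\,y^\epsilon)\circ dB,\qquad dZ^\epsilon=y^\epsilon d\tau+dV
\end{equation*}
and $y^\epsilon_0=0$. Let $X$ be the projection of $B_L$ onto the row space of $\rho(a)$, and write $B=b+\tau X/L$, so that $b$ is independent of $X$. With $\rho(a)^+$ the pseudoinverse, define
\begin{gather*}
 \tilde X=\rho(a)^+y^\epsilon_L,\qquad \tilde B=b+\tau\tilde X/L\\
 \tilde V=V+\int\big(y^\epsilon-\rho(a)\tilde B\big)\,d\tau
\end{gather*}
The solution $y^\epsilon$ depends smoothly on $\sqrt\epsilon$, on $a_\epsilon$, and on a constant drift added to $B$~\cite[Ch.~4]{kunita}. Thus, for almost every $b$, the map $X\mapsto\tilde X$ tends to the identity in $C^1$ on compact sets. By a change of variables and Scheff\'e's lemma, the law of $\tilde B$ tends to that of $B$ in total variation. Given $B$, the process $\tilde V$ is a Cameron--Martin shift of $V$ of vanishing norm. Therefore, $\tilde\BB=(\tilde B,\tilde V)$ tends to $\BB$ in probability, and its law converges in total variation.

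By construction, $\mathsf d(\tilde\BB)=(Z^\epsilon,\Pi(a)y^\epsilon_L)$. Because $\Pi(a)$ is injective on $\Y$ near $a$, this determines the block data outside an event of vanishing probability. So any function $\varphi$ of the block data with $|\varphi|\le1$ agrees outside that event with some $\tilde\varphi(\mathsf d(\tilde\BB))$, $|\tilde\varphi|\le1$. For bounded continuous $u$, it follows that
\begin{equation*}
 \E[\varphi\,u(\BB)]=\E[\tilde\varphi(\mathsf d(\BB))\,u(\BB)]+o(1)
\end{equation*}
uniformly in $\varphi$. By density, the same holds for integrable $u$. Take $u=\mathcal M^a_L-\E[\mathcal M^a_L\mid\mathsf d]$, for which the expectation on the right is zero. The conditional mean of $u$ given the block data then tends to zero in $L^1$, and also in $L^2$ since $u\in L^4$. As $\mathcal M^{a_\epsilon}_L\to\mathcal M^a_L$ in $L^2$, this proves~\eqref{eq:usc}.

Combining~\eqref{eq:blocks}--\eqref{eq:usc} with the reverse Fatou lemma,
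\begin{equation*}
 \limsup_{\epsilon\to0}\E\big|\E[M_t\mid Z]\big|^2\le\frac CL+\frac2L\,\E\int_0^tv(y_s)\,ds
\end{equation*}
The right side vanishes as $L\to\infty$ by Lemma~\ref{lem:area} and dominated convergence.

For $\eta^1_T$, use the single block $[T-L\epsilon,T]$. Reveal the whole past at its start, but do not reveal $y_T$. Freezing costs $Ce^{-cL}+o(1)$, and the argument above applies with $\tilde B=B$. In the frozen model, $\hat y^k_L-y^k_L$ has variance $\lambda_k(1-e^{-2\lambda_kL})$. By the Kalman--Bucy Riccati equation, its conditional variance given $Z^a$ is $\lambda_k\tanh\lambda_kL$. The difference is the mean square of its conditional mean, and it vanishes as $L\to\infty$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:optimal}
Under Assumption~\ref{ass:system}, the least mean-square error over all estimators is
\begin{equation*}
 J(\epsilon)=J_0+\epsilon\,(\mathcal K+\mathcal C)+o(\epsilon)
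\end{equation*}
with $\mathcal K$ and $\mathcal C$ given by~\eqref{eq:K}--\eqref{eq:gamma}. The matched cascade is first-order optimal. The plain cascade has coefficient $\mathcal K+\mathcal C^\eye$, where
\begin{equation*}
 \tfrac43\,\mathcal C\le\mathcal C^\eye\le2\,\mathcal C
\end{equation*}
with equality on the left for isotropic noise. It is first-order optimal if and only if, almost surely, $\Omega_t=0$ for all $t$.
\end{theorem}
\begin{proof}
Let $\mathcal E=\epsilon^{-1/2}(\hat x-x^\star)$ for the matched cascade. Since $\hat x$ is a function of $Z$, \eqref{eq:pythagoras} gives
\begin{equation*}
 J(\epsilon)-J_0=\epsilon\,\Big(\E|\mathcal E|^2-\E\big|\E[\mathcal E\mid Z]\big|^2\Big)
\end{equation*}
By Theorem~\ref{thm:cascade}, the first term in parentheses tends to $\mathcal K+\mathcal C$. Because $\mathcal E$ is bounded in $L^4$, the second tends to zero if $\E[\varphi(Z)\mathcal E]\to0$ uniformly over $|\varphi|\le1$. By Lemma~\ref{lem:expansion}, we must show that
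\begin{equation}\label{eq:goal}
 \sup_{|\varphi|\le1}\big|\E_\QQ[\varphi(Z)\,G\,N]\big|\to0
\end{equation}
for $G=e^\ell\tilde x$, which is a function of $(\xi,y)$.

Each of the following approximations has an arbitrarily small error, uniformly in $\varphi$ and in small $\epsilon$. First, the moment bounds under $\PP$ let us truncate $G$ to a bounded function. Second, the It\^o isometry lets us replace $F_s$ and $\partial_x\theta_s$ in~\eqref{eq:N} by adapted step processes on a fixed partition. Then $GN$ is a finite sum of products $G_0X$. Here, $G_0\in L^2(\QQ)$ is a fixed function of $(\xi,y)$, and $X$ is a component of $\Pi(y_T)\eta^1_T$, of $M_t$, or of $\int_0^t\eta\,dW\tp$. Third, by density and linearity, we may take $G_0=G_1(\xi)G_2(y)$, with $G_1$ bounded and $G_2$ a bounded continuous function of finitely many values of $y$. Finally, $G_2(y)$ may be replaced by $G_2(\hat y)$, which is absorbed into $\varphi(Z)$.

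For the first two kinds of $X$, the mean of $G_1$ factors out by independence, and Lemma~\ref{lem:blind} applies. For the third kind, integrating $G_1X$ over $\xi$ leaves a component of $\int_0^t\eta\,\psi\tp ds$, where $\psi\in L^2[0,T]$ is deterministic. This tends to zero in $L^1$ by Lemma~\ref{lem:fast}, after approximating $\psi$ by continuous functions. Thus, \eqref{eq:goal} holds.

The bounds on $\mathcal C^\eye$ follow from~\eqref{eq:ratio}. They show that $\mathcal C^\eye=\mathcal C$ exactly when $\mathcal C=0$. Since $\gamma_{kl}>0$ and $\Omega_t$ is continuous in $t$, this is the stated condition.
\end{proof}

The curvature vanishes whenever $F$ does not depend on $x$. This includes $p=1$. It also includes systems for which $\theta$ is a gradient in $y$ up to a term independent of $x$. For invariant systems, the condition becomes algebraic.

\begin{proposition}\label{prop:lie}
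Under Assumption~\ref{ass:system}, let $\Y$ be a compact matrix Lie group with Lie algebra $\mathfrak g$. Suppose $f$ does not depend on $y$, and that $h(t,x,\cdot)$ and the $\rho_j$ are left-invariant. Then,
\begin{equation}\label{eq:bracket}
 \Omega_t(y_tu,y_tv)=-K_t\,y_t[u,v],\qquad u,v\in\mathfrak g
\end{equation}
The plain cascade is first-order optimal for all such systems if and only if $\mathfrak g$ is abelian. If $\mathfrak g$ is semisimple, it fails to be first-order optimal for every such system with $\mathcal K>0$.
\end{proposition}
\begin{proof}
The form $\theta$ is dual to $h$ in the left-invariant metric defined by the $\rho_j$, so it is left-invariant. The Maurer--Cartan equation gives $F(yu,yv)=-\theta\cdot y[u,v]$, and~\eqref{eq:bracket} follows. If $\mathfrak g$ is abelian, then $\Omega=0$. If $[\mathfrak g,\mathfrak g]=\mathfrak g$, then $\Omega_T=0$ forces $K_T=0$. For any nonabelian $\mathfrak g$, take $h=yx$ with $x\in\mathfrak g$ constant and nondegenerate Gaussian. The conditional covariance of $x$ is nonsingular, so $K_t$ is injective on tangent vectors and $\Omega_t\ne0$. Theorem~\ref{thm:optimal} gives each conclusion.
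\end{proof}

\section{EXAMPLE: RIGID-BODY GYROSCOPE BIAS OBSERVER}\label{sec:example}

Consider a rigid body with measured attitude $R\in\mathsf{SO}(3)$, a known smooth rate signal $u$, and an unmeasured bias $b$:
\begin{equation}\label{eq:gyro}
\begin{gathered}
 db=\sigma\,dW\\
 dR=R\,(u-b)^\times dt+\lambda R\circ(dB^0)^\times
\end{gathered}
\end{equation}
Here, $v^\times w=v\times w$, and $\sigma,\lambda>0$ are scalars. Give $\R^{3\times3}$ the inner product $\tfrac12\operatorname{tr}(X\tp Y)$, so that we may take $\Lambda=\lambda\eye$. Let $b_0$ be centered Gaussian with covariance $\sigma\lambda\eye$, and put $\kappa=\sigma/\lambda$.

The path of $R$ carries the same information as $\int R\tp\!\circ dR$, which is a linear observation of $b$. The ideal observer is thus a stationary Kalman--Bucy filter, and
\begin{equation*}
 \operatorname{Cov}(b_T,b_t\mid R)=\sigma\lambda\,e^{-\kappa(T-t)}\eye
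\end{equation*}
Since $\theta\cdot Rv^\times=\lambda^{-2}(u-b)\cdot v$, equations~\eqref{eq:gain} and~\eqref{eq:bracket} give
\begin{align*}
 K_t\,R_tv^\times&=-\kappa e^{-\kappa(T-t)}\,v\\
 \Omega_t(R_tv^\times,R_tw^\times)&=\kappa e^{-\kappa(T-t)}\,v\times w
\end{align*}
With $\gamma_{kl}=\tfrac34\lambda^3$, Theorem~\ref{thm:optimal} yields
\begin{multline}\label{eq:gyrocost}
 J(\epsilon)=3\sigma\lambda+\frac{3\sigma^2}{\lambda}\,\epsilon\\
 +\frac98\,\sigma\lambda^2\big(1-e^{-2\kappa T}\big)\,\epsilon+o(\epsilon)
\end{multline}
For comparison, the usual single-axis Riccati analysis (cf.~\cite{farrenkopf}) predicts a steady error of $3\sigma\sqrt{\lambda^2+2\sigma\epsilon}$ over three axes. It reproduces the first two terms and misses the third. For fixed $T$ and small $\epsilon$, no estimator attains that prediction.

The plain cascade has $3/2$ in place of $9/8$. Because the noise is isotropic, the first-order lag $\mathsf E(s)=\lambda(\lambda+s)^{-1}\eye$ already gives $H_k^*H_l=S_kS_l$. A first-order optimal observer is therefore
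\begin{gather*}
 d\hat R=\frac\lambda\epsilon\,(dZ-\hat R\,dt),\qquad \dot{\bar R}=\frac\lambda\epsilon\,(\hat R-\bar R)\\
 \dot{\bar b}=\kappa\,(u-\bar\omega-\bar b),\qquad \hat b=\bar b-\frac{\kappa\epsilon}{\lambda}\,\bar\omega
\end{gather*}
Here, $\hat R_0=\bar R_0=R_0$, $\bar b_0=0$, and $\bar\omega$ is the body angular velocity of the rotation nearest to $\bar R$. These equations hold outside the rare events on which the cutoff or the truncation acts. The observer is symmetry-preserving, since rotating the inertial frame leaves $\bar\omega$ and $\hat b$ unchanged.

The ratio of the two first-order terms in~\eqref{eq:gyrocost} is $\tfrac38(\lambda^2/\kappa)(1-e^{-2\kappa T})$. The quantity $\lambda^2/\kappa$ is the variance of the angle random walk over one time constant of the observer. The curvature term is thus small for precise gyroscopes, and it dominates when the attitude diffuses through several radians in that time.

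The velocity estimation problem of~\cite{hopwood} behaves differently. Let $x$ be the inertial velocity, let $y=(q,R)$ be the position and attitude, and add independent isotropic process noises to all three. The noise on $q$, which could model gusts, is needed for Assumption~\ref{ass:system}. The only part of $\theta$ that depends on $x$ is a constant multiple of $x\cdot dq$, which is closed in $y$. Hence, $\Omega=0$, and estimating the pose separately loses nothing at first order.

\section{CONCLUSIONS}\label{sec:conclusions}

The first-order cost of white noise on the measured state has been determined for the systems of Assumption~\ref{ass:system}. It consists of a gain term and a curvature term, and it is attained by a cascade whose upstream stages do not use the dynamics of the unmeasured state. When the curvature is nonzero, Kalman tuning of the upstream observer is not enough. It inflates the curvature term by the factor $4/3$ for isotropic noise and by at most $2$ in general, while an equalizer removes the excess. For invariant systems on compact groups, the Lie bracket decides whether the equalizer is needed. The results are for a fixed horizon. Correlated process noises, and measured coordinates that receive no process noise directly, are not covered.

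\end{document}
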